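\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\K}{\boldsymbol{K}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\Ob}{\boldsymbol{O}}
\newcommand{\Sb}{\boldsymbol{S}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Wiretapped Oblivious Transfer with Little or No\\ Public Communication from the Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Protocols for $1$-of-$N$ string oblivious transfer (OT) over a wiretapped erasure channel end with the sender, Alice, transmitting $N$ ciphertexts over a free noiseless channel. We ask what is possible when only the receiver, Bob, may use that channel freely. Users are honest-but-curious, and the noise of the eavesdropper, Eve, is independent of Bob's erasures. When Bob's erasure probability $\eps_1$ is at most $1/2$, we find the $2$-private OT capacity (Eve may collude with either user) for every $N$, every discrete memoryless channel to Eve, and every limit on Alice's public rate. One ciphertext suffices to reach the unconstrained capacity, whatever the value of $N$. For binary erasure channels with $\eps_1\le 1/2$ and no public message from Alice, the optimal number of channel uses per bit is $1/(1-\eps_1)+(N-1)/(\eps_1\eps_2)$, where $\eps_2$ is Eve's erasure probability. In that setting we also find the $1$-private capacity (no collusion). For binary erasure channels with $\eps_1>1/2$ and no public message from Alice, we bound the $2$-private capacity. The bounds show that the formula fails for $N=2$, and that it is asymptotically correct as $N\to\infty$. They use a scheme for privately retrieving one of two strings over an erasure channel with feedback, which we prove optimal among linear schemes. Its rate tends to a fraction $1/(1+1/e)$ of the Shannon capacity as $\eps_1\to1$.
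\end{abstract}

\section{Introduction}

In $1$-of-$N$ string oblivious transfer (OT), Alice holds $N$ strings and Bob obtains the one he chooses. Alice must not learn the choice, and Bob must not learn the other strings. OT is complete for secure two-party computation \cite{Kilian}, and a noisy channel can realize it with unconditional security. Nascimento and Winter \cite{NW} introduced the OT capacity of a channel. Ahlswede and Csisz\'ar \cite{AC} determined it for the binary erasure channel (BEC).

Mishra, Dey, Prabhakaran and Diggavi \cite{MDPD} added an eavesdropper, Eve, who must learn nothing. They distinguished $2$-privacy, where Eve may collude with either user, from $1$-privacy, where she may not. When Bob observes a BEC($\eps_1$) and Eve an independent BEC($\eps_2$), they found the two capacities to be, respectively,
\begin{equation}\label{eq:old}
\eps_2\min\Big\{\frac{\eps_1}{N-1},\,1-\eps_1\Big\}
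\qquad\text{and}\qquad
\min\Big\{\frac{\eps_1}{N-1},\,\frac{\eps_2}{N},\,\eps_2(1-\eps_1)\Big\}.
\end{equation}
Later work treated dependent erasures under $1$-privacy \cite{PKL}, two receivers \cite{ADB}, and the retrieval of several strings \cite{SC}.

All these results assume a free noiseless public channel in both directions. The two directions serve different purposes. Bob announces sets of indices, which costs little when the channel symbols are long packets. Alice sends one ciphertext for each string. Her noiseless link therefore carries $N$ times the data that Bob obtains, and none of this is charged to the rate. If the erasure channel is her only link to Bob, \eqref{eq:old} does not say how fast OT can be done.

This paper asks for the wiretapped OT capacity when the public channel runs only from Bob to Alice, and more generally when Alice's public rate is limited. Constraints on public discussion are mentioned in general terms as a direction in \cite{MDPD}. We know of no earlier formulation of this model or result for it, even without Eve.

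The closest work is that of Czap, Prabhakaran, Fragouli and Diggavi \cite{Czap}. They found the capacity for sending secret messages to two receivers of an erasure channel who publicly report their erasures, building on the scheme without secrecy in \cite{GT}. In OT there is a single receiver, whose feedback is unrestricted but must not reveal which message he wants. Under computational assumptions, OT in which the sender transmits about one string is known as rate-$1$ OT \cite{DGIMMO}.

\subsection{Contributions and organization of the paper}

Users are honest-but-curious throughout, and Eve's noise is independent of Bob's erasures.

\begin{itemize}
\item For $\eps_1\le1/2$, we give a single-letter formula for the $2$-private capacity. It holds for every $N$, every public rate of Alice and every discrete memoryless channel to Eve (Theorem~\ref{thm:2p}). Alice's channel inputs carry the $N-1$ differences between her strings while they create the OT, so that only one ciphertext remains to be sent. The protocol combines Wyner's coset coding \cite{Wyner}, the splitting of positions into halves \cite{AC,MDPD}, and the use of differences and sums of shares in correlated OT \cite{Gilboa,ALSZ}.

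\item For two BECs with $\eps_1\le1/2$ and no public message from Alice, we find the $1$-private capacity for every $N$ (Theorem~\ref{thm:1p}). The way we account for what Eve overhears follows \cite{Czap}.

\item For every $\eps_1$, we find the best rate at which a linear protocol can deliver one of two strings over a BEC without revealing the choice (Theorem~\ref{thm:del}). For $\eps_1>1/2$, this exceeds the symmetric rate of two receivers who report their erasures, however those erasures are correlated with each other.

\item For two BECs with $\eps_1>1/2$ and no public message from Alice, we bound the $2$-private capacity but do not determine it. For $N=2$, the formula of Theorem~\ref{thm:2p} fails at every such $\eps_1$ (Theorem~\ref{thm:high}). As $N$ grows, its ratio to the capacity tends to one (Theorem~\ref{thm:large}).
\end{itemize}

Section~\ref{sec:results} states the problems and results. Sections~\ref{sec:2p}--\ref{sec:large} prove the five theorems. Sections~\ref{sec:summary} and~\ref{sec:open} give a summary and open problems. Supporting lemmas are in the Appendices.

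\section{Problem Statement and Results}\label{sec:results}

\subsection{Notation}

Bold letters denote tuples, and $\X|_A$ is the restriction of $\X$ to the positions in $A$. Logarithms are binary, and we ignore rounding of lengths. A quantity is \emph{negligible} if it is exponentially small in the number of channel uses. We write w.h.p.\ for ``except with negligible probability''. A variable is \emph{nearly uniform given} a second variable if replacing it by an independent uniform variable changes their joint law negligibly in total variation. A subscript $u$, as in $P_u$, $H_u$ and $I_u$, denotes conditioning on Bob's choice being $u$.

\subsection{Oblivious Transfer with a Limited Forward Link: $2$-privacy}

Alice holds $N\ge2$ strings $\K=(\K_0,\dots,\K_{N-1})$ of $m$ bits each, and Bob holds $U\in\{0,\dots,N-1\}$. These inputs are independent and uniform. We write $\K_{\overline u}$ for the strings other than $\K_u$. Both users have private randomness.

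Alice is connected to Bob and Eve by a memoryless channel $p_{Y|X}\,p_{Z|X}$ with finite alphabets and input alphabet $\mathcal X$. Bob's output $Y$ is an erasure with probability $\eps_1\in(0,1)$ and equals $X$ otherwise. In the \emph{erasure model}, $\mathcal X=\{0,1\}$ and $p_{Z|X}$ is a BEC($\eps_2$) with $\eps_2\in(0,1]$. We put
\[ p:=1-\eps_1,\qquad d:=\eps_1\eps_2 . \]

\begin{definition}
An \emph{$(m,n,\rho)$-protocol} consists of $n$ channel uses, at most $\rho n$ public bits sent by Alice, and finitely many public messages of any finite length sent by Bob. These steps may be interleaved in any order that is fixed in advance. Each transmission is a function of what its sender holds and has seen.
\end{definition}

Fixing the order prevents Alice from signalling through timing. Let $\Lam$ be the public transcript, and let $W$ consist of $\K$ and Alice's randomness. Alice's final view is $V_A=(W,\X,\Lam)$ and Eve's is $V_E=(\Z,\Lam)$. Bob's final view $V_B$ consists of $U$, his randomness, $\Y$ and $\Lam$. From it he computes an estimate $\hat\K$. We write $\Lambda_t$ and $B_t$ for the transcript and Bob's view just before channel use $t$.

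\begin{definition}
A rate $R$ is \emph{achievable with $2$-privacy} if there are $(m,n,\rho)$-protocols with $m/n\to R$ and
\begin{align}
P[\hat\K\ne\K_U]&\to0,\label{eq:c1}\\
I(\K_{\overline U};V_B,V_E)&\to0,\label{eq:c2}\\
I(U;V_A,V_E)&\to0,\label{eq:c3}\\
I(\K,U;V_E)&\to0\label{eq:c4}
\end{align}
as $n\to\infty$. For \emph{$1$-privacy}, $V_E$ is deleted from \eqref{eq:c2} and \eqref{eq:c3}. The suprema of the achievable rates are $C^N_{2P}(\rho)$ and $C^N_{1P}(\rho)$.
\end{definition}

These are the requirements of \cite{MDPD}, and \eqref{eq:old} gives the two capacities at $\rho=\infty$.

\begin{theorem}[$2$-private capacity]\label{thm:2p}
For every $N\ge2$, $\rho\ge0$ and $p_{Z|X}$,
\begin{equation}\label{eq:main}
C^N_{2P}(\rho)\le\max_{p_{QX}}\ \min\Big\{\rho+I(Q;Y),\ \frac{H(X|Q,Y,Z)}{N-1}\Big\},
\end{equation}
where $Q-X-(Y,Z)$ is a Markov chain and $Q$ takes at most $|\mathcal X|+1$ values. Equality holds when $\eps_1\le1/2$.
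\end{theorem}

In the erasure model, put $h=H(X|Q)$. Then $H(X|Q,Y,Z)=dh$ and $I(Q;Y)\le p(1-h)$, with equality for uniform $X$. Maximizing over $h\in[0,1]$ gives the following.

\begin{corollary}\label{cor}
In the erasure model with $\eps_1\le1/2$,
\[ C^N_{2P}(\rho)=\min\Big\{\frac{d}{N-1},\ \frac{d\,(p+\rho)}{d+(N-1)p}\Big\}. \]
In particular,
\begin{equation}\label{eq:add}
\frac1{C^N_{2P}(0)}=\frac1p+\frac{N-1}{d}=\frac1p+\frac1{C^N_{2P}(\infty)},
\end{equation}
and $C^N_{2P}(\rho)=C^N_{2P}(\infty)$ if and only if $\rho\ge C^N_{2P}(\infty)$.
\end{corollary}

So exactly one public bit per transferred bit is needed at full capacity. Sending the usual $N$ ciphertexts over the erasure channel would replace $1/p$ in \eqref{eq:add} by $N/p$.

\subsection{Oblivious Transfer with No Forward Link: $1$-privacy}

If a bit is repeated until Bob receives it, Eve misses it with probability $p\eps_2/(1-d)$. She therefore overhears it with probability
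\[ f:=\frac{1-\eps_2}{1-d}. \]

\begin{theorem}[$1$-private capacity]\label{thm:1p}
In the erasure model with $\eps_1\le1/2$, for every $N\ge2$,
\[ \frac1{C^N_{1P}(0)}=\frac1p+\max\Big\{\frac{N-1}{\eps_1},\ \frac{N-1+f}{\eps_2}\Big\}. \]
\end{theorem}

\subsection{Oblivious Delivery}

To treat $\eps_1>1/2$, we first study the task of getting one of two ciphertexts to Bob. \emph{Oblivious delivery} is the problem above with $\mathcal X=\{0,1\}$, $N=2$ and $\rho=0$, in which only \eqref{eq:c1} and $I(U;V_A)\to0$ are required. It is private information retrieval from one server over a BEC with feedback.

A protocol is \emph{linear} if Alice's randomness consists of uniform bits and each $X_t$ is an affine function of $W$ over $\mathbb F_2$, with coefficients determined by $\Lambda_t$. Bob's messages are not restricted. Define
\[ k:=\lfloor 1/p\rfloor,\qquad \lambda:=k\,p\,\eps_1^{k-1}. \]
Then $\lambda=p$ for $\eps_1\le1/2$, $\lambda<1/2$ for $\eps_1>1/2$, and $\lambda\to1/e$ as $\eps_1\to1$.

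\begin{theorem}[Linear capacity of oblivious delivery]\label{thm:del}
For every $\eps_1\in(0,1)$, the supremum of the rates of oblivious delivery achievable by linear protocols is $p/(1+\lambda)$.
\end{theorem}

Two receivers who each get a fraction $p$ of the symbols of a memoryless erasure channel, and who report their erasures, have symmetric rate at most $2p/3$ \cite{GT}. Theorem~\ref{thm:del} exceeds this for all $\eps_1>1/2$. For another comparison, retrieval of one of two strings from $s$ non-colluding servers has capacity $1/(1+1/s)$ per downloaded bit \cite{SJ}. Per received bit, one server behind a very lossy channel thus performs like $e$ servers.

\subsection{Oblivious Transfer with No Forward Link when $\eps_1>1/2$}

Let
\begin{equation}\label{eq:s}
s_j:=p\,\eps_1^{j-1}\quad(1\le j<k),\qquad s_k:=(1-kp)\,\eps_1^{k-1},\qquad \sigma:=\sum_{j=1}^k s_j\eps_2^{\,j}.
\end{equation}
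Note that $\sum_j s_j=1-\lambda$.

\begin{theorem}[Two strings]\label{thm:high}
In the erasure model with $\eps_1>1/2$, put
\[ x=\min\Big\{\eps_2,\ 2-\frac1{\eps_1}\Big\},\qquad \gamma=\eps_1(\eps_2-x)+\frac{px(1-\eps_1x)}{1-x}. \]
Then $\gamma<d$ and
\[ \frac1p+\frac1\gamma\ \le\ \frac1{C^2_{2P}(0)}\ \le\ \frac{1+\lambda}{p}+\frac{1-\sigma}{p\,\eps_2}. \]
\end{theorem}

The two bounds meet as $\eps_1\downarrow1/2$. Since $\gamma<d$, the inequality \eqref{eq:main} is strict for $N=2$, $\rho=0$ and every $\eps_1>1/2$. For $\eps_2=1$ the theorem gives
\[ \frac p2<\frac{p}{1+2\lambda}\le C^2_{2P}(0)\le p\Big(1-\frac1{4\eps_1}\Big). \]
The last expression in \eqref{eq:add} would predict the capacity $p/2$, so it does not extend either.

\begin{theorem}[Many strings]\label{thm:large}
In the erasure model, for every $\eps_1\in(0,1)$ there is a finite $\kappa=\kappa(\eps_1,\eps_2)$ such that, for all $N\ge1/p$,
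\[ \frac{N-1}{d}+\frac1p\ \le\ \frac1{C^N_{2P}(0)}\ \le\ \frac{N-1}{d}+\kappa . \]
In particular, $C^N_{2P}(0)/C^N_{2P}(\infty)\to1$ as $N\to\infty$.
\end{theorem}

\section{Oblivious transfer with a limited forward link: Proof of Theorem~\ref{thm:2p}}\label{sec:2p}

\subsection{$2$-privacy: Achievability}

We begin with two tools that are used repeatedly. \emph{Bob's order} on a block of channel uses is a private ordering of its positions, chosen uniformly subject to the received positions coming first. His erasure pattern is exchangeable, so this order is a uniform permutation. It is independent of $U$, $W$ and Eve's noise.

\begin{lemma}\label{lem:suff}
Suppose that (i) the law of $(V_A,V_E)$ is the same under every $P_u$, and (ii) under every $P_u$, $\K_{\overline u}$ is nearly uniform given $(V_B,V_E,\K_u)$. Then \eqref{eq:c2}--\eqref{eq:c4} hold.
\end{lemma}

\begin{proof}
Condition (i) gives \eqref{eq:c3}. Condition (ii) gives \eqref{eq:c2} by the continuity bound \eqref{eq:cont} in Appendix~\ref{app:conv}. Under $P_0$, $\K_{\overline0}$ is nearly uniform given $(V_E,\K_0)$. Under $P_1$, $\K_0$ is nearly uniform given $V_E$. By (i), both statements concern the same law of $(\K,V_E)$, and $U$ is independent of $(\K,V_E)$. Hence $(\K,U)$ is nearly uniform given $V_E$, which gives \eqref{eq:c4}.
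\end{proof}

In all our protocols, Bob's messages depend only on $U$, his randomness and his erasure pattern. To verify (i), it is then enough to check that their joint law does not depend on $U$.

An \emph{additive hash} is a map $F(\boldsymbol x)=\bigoplus_{i=1}^{\ell}F_i(x_i)$, where the $F_i:\mathcal X\to\{0,1\}^\mu$ are independent uniformly random functions. Such maps form a universal$_2$ class. We write $F_A(\boldsymbol x)$ for the part of the sum over $i\in A$.

The idea of the protocol is as follows. Alice transmits a sequence whose hash is $\K_0\oplus\K_j$. Bob splits its positions into two halves, one of which he has received in full. The partial hashes of the halves add up to $\K_0\oplus\K_j$, and Bob decides which of the two he knows by the way he labels them. Alice then masks $\K_0$ with one partial hash for each $j$. Whatever part of this single ciphertext does not fit on the public channel is superimposed on the next block.

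Let $\eps_1\le1/2$. Fix $p_{QX}$ with $p_Q$ rational, and fix $R>0$ below the minimum in \eqref{eq:main}. Choose $\delta>0$ so that
\begin{equation}\label{eq:par}
(N-1)R<H(X|Q,Y,Z)-\delta-2\delta\log|\mathcal X|,\qquad R+2\delta\lceil\log|\mathcal X|\rceil<\rho+I(Q;Y).
\end{equation}
At every rate below $I(Q;Y)$, the channel $p_{Y|Q}$ has codes of length $\ell$ with all codewords of type $p_Q$ and negligible maximal error probability \cite[Ch.~10]{CK}. Put $\mu=(N-1)R\ell$, and fix a number $\beta$ of blocks.

\begin{protocol}\label{pr:2p}
Each string is cut into $\beta$ segments of $\mu$ bits. Each block handles one segment of every string, and below $\K_j$ denotes the current segment. A block has $N-1$ sub-blocks of $\ell$ channel uses, indexed by $j=1,\dots,N-1$.
\begin{enumerate}
\item Bob announces a fresh additive hash $F^j$ for each $j$.
\item Let $\boldsymbol q^j$ be the codeword for the $j$th piece left by Step~4 of the previous block, or a fixed sequence of type $p_Q$ if there is no such piece. Alice draws $\X^j$ from $\prod_i p_{X|Q}(\cdot|q^j_i)$ conditioned on
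\[ F^j(\X^j)=\Del_j:=\K_0\oplus\K_j, \]
and transmits it. If the condition has probability zero, she omits it.
\item In sub-block $j$, Bob takes the first $(1/2-\delta)\ell$ positions in his order, and then the next $(1/2-\delta)\ell$. He names these sets $L^j_1,L^j_0$ if $U=j$, and $L^j_0,L^j_1$ otherwise. He announces $(L^j_0,L^j_1)$. The remaining $2\delta\ell$ positions form $T^j$.
\item Alice forms the message
\[ M=\big(\Sb,\X^1|_{T^1},\dots,\X^{N-1}|_{T^{N-1}}\big),\qquad \Sb=\K_0\oplus\bigoplus_{j}F^j_{L^j_0}(\X^j). \]
She sends up to $\rho(N-1)\ell$ bits of $M$ publicly. She cuts the rest into $N-1$ equal pieces for the next block.
\end{enumerate}
One extra block carries the last pieces, with no conditioning in Step~2.
\end{protocol}

By \eqref{eq:par}, the pieces are empty or have rate bounded away from $I(Q;Y)$. The rate of the protocol is $R\beta/(\beta+1)$. Since $\beta$ is arbitrary, the next lemma proves achievability.

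\begin{lemma}\label{lem:2p}
Protocol~\ref{pr:2p} satisfies \eqref{eq:c1}--\eqref{eq:c4} as $\ell\to\infty$.
\end{lemma}

\begin{proof}
For every value of $U$, the pairs $(L^j_0,L^j_1)$ are independent and uniform among pairs of disjoint sets of the given size. So condition (i) of Lemma~\ref{lem:suff} holds exactly.

For the other claims we pass to an \emph{ideal experiment}. In it, $\X^j$ is drawn without conditioning, $\K_0$ is uniform, and $\K_j$ is defined as $\K_0\oplus F^j(\X^j)$. The segments of a block are not used earlier, so in both experiments they may be drawn when the block starts. The experiments then differ only in the law of $\Del_j$ given the past. It is uniform in the protocol, and it is the law of $F^j(\X^j)$ in the ideal experiment. Since $H(X|Q)\ge H(X|Q,Y,Z)$, Lemma~\ref{lem:hash} with no side information shows that these laws are negligibly far apart on average. There is a fixed number of sub-blocks, so the two experiments are negligibly far apart. We work in the ideal one from now on.

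\emph{Correctness.} The codewords pass through the memoryless channel $p_{Y|Q}$, so w.h.p.\ Bob decodes every $M$. Since $p\ge1/2$, w.h.p.\ he also receives the first $(1/2-\delta)\ell$ positions of his order in every sub-block. If $U=0$, he knows every $F^j_{L^j_0}(\X^j)$ and obtains $\K_0$ from $\Sb$. If $U=u\ne0$, he computes
\begin{equation}\label{eq:dec}
\Sb\oplus\bigoplus_{j\ne u}F^j_{L^j_0}(\X^j)\oplus F^u_{L^u_1}(\X^u)\oplus F^u_{T^u}(\X^u)=\K_0\oplus F^u(\X^u)=\K_u .
\end{equation}

\emph{Secrecy.} Fix $U=u$, and enlarge the view of Bob and Eve by giving them every $M$. Since $\K_0$ is uniform, we may instead draw the strings $\Sb$ uniformly and independently at the start, and define $\K_0$ from them. The rest of the run then depends on a given $\X^j$ only through its channel outputs and $\X^j|_{T^j}$.

By Lemma~\ref{lem:hash} and \eqref{eq:par}, $\Del_j$ is therefore nearly uniform given the enlarged view and the inputs of all other sub-blocks. Applying this to one sub-block at a time shows that the differences of all blocks are jointly nearly uniform given the enlarged view. By the correctness argument, that view determines $\K_u$ w.h.p. Given $\K_u$, the differences are in bijection with $\K_{\overline u}$. This proves condition (ii).
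\end{proof}

\subsection{$2$-privacy: Converse}

Here $\eps_1$ is arbitrary. Work under $P_0$, and put $Q_t=(\K_0,B_t)$. Then $Q_t-X_t-(Y_t,Z_t)$ is a Markov chain. Bob's own messages tell him nothing, so Fano's inequality and the chain rule give
\[ m-o(n)\le I_0(\K_0;V_B)\le\rho n+\sum_t I_0(\K_0;Y_t|B_t)\le\rho n+\sum_t I_0(Q_t;Y_t). \]
By \eqref{eq:c1}, \eqref{eq:c2} and Lemma~\ref{lem:basic}(c),
\begin{align*}
(N-1)m&\le H_0(\K_{\overline0}|V_B,\Z,\K_0)+o(n)\\
&\le H_0(\X|V_B,\Z,\K_0)+o(n)\le\sum_tH_0(X_t|Q_t,Y_t,Z_t)+o(n).
\end{align*}
Taking $Q=(J,Q_J)$ and $X=X_J$ for an independent uniform time $J$ proves \eqref{eq:main}. The bound on the alphabet of $Q$ follows from the support lemma \cite[Ch.~15]{CK}, applied to preserve $p_X$, $H(Y|Q)$ and $H(X|Q,Y,Z)$. \qed

\section{Oblivious transfer with no forward link: Proof of Theorem~\ref{thm:1p}}\label{sec:1p}

\subsection{$1$-privacy: Achievability}

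\begin{protocol}\label{pr:1p}
Fix a ratio $\ell/m$ with
\begin{equation}\label{eq:par1}
\eps_1\ell>m,\qquad (N-1)\eps_2\ell>(N-1+f)m,
\end{equation}
and then a small $\delta>0$.
\begin{enumerate}
\item Run one block of Protocol~\ref{pr:2p} with $\mu=m$, constant $Q$ and uniform $X$. Each $F^j$ is now a uniformly random linear map. Such maps are also universal$_2$ and split into sums over positions.
\item Alice repeats each bit of $M$ over the channel until Bob acknowledges it. This step is allotted $1/p+\delta$ channel uses per bit of $M$, and she sends zeros in any that remain.
\end{enumerate}
\end{protocol}

The allotment suffices w.h.p. The ratio $n/m$ can be made arbitrarily close to the value in the theorem. Correctness and privacy against each user follow from the proof of Lemma~\ref{lem:2p} with $Z$ constant. Also, $U$ is independent of $(\K,V_E)$. It remains to show that $\K$ is nearly uniform given $V_E$, and we do so in the ideal experiment.

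Give Eve all the $\X^j|_{T^j}$, and let $\Gamma$ be the set of bits of $\Sb$ that she overhears. W.h.p.\ $|\Gamma|\le(f+\delta)m$, and she has at least $r:=(\eps_2/2-2\delta)\ell$ erasures in each of the sets $L^j_0,L^j_1$. Fix the erasure patterns and these sets, which are independent of the $F^j$. Consider
\begin{equation}\label{eq:map}
\Big(F^1(\X^1),\dots,F^{N-1}(\X^{N-1}),\ \Big(\bigoplus_jF^j_{L^j_0}(\X^j)\Big)\Big|_\Gamma\Big)
\end{equation}
as an affine function of the bits that are erased for Eve in these sets. We claim that it is onto w.h.p.

A linear functional on its range is a tuple $(\alpha_1,\dots,\alpha_{N-1},\nu)$ of vectors in $\mathbb F_2^m$, with $\nu$ supported on $\Gamma$. Its coefficient at a position of $L^j_1$ is the inner product of $\alpha_j$ with a uniform column of $F^j$. At a position of $L^j_0$, it is the inner product of $\alpha_j\oplus\nu$ with such a column. All the coefficients vanish with probability at most
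\[ \prod_j2^{-r(\mathbf 1\{\alpha_j\ne0\}+\mathbf 1\{\alpha_j\ne\nu\})}. \]
Summing over nonzero functionals, first with $\nu=0$ and then with $\nu\ne0$, gives at most
\[ \big[(1+2^{m-2r})^{N-1}-1\big]+2^{|\Gamma|}\big(2^{1-r}+2^{m-2r}\big)^{N-1}. \]
For small $\delta$, \eqref{eq:par1} gives $(N-1)(2r-m)\ge|\Gamma|+cm$ for some $c>0$. Since $|\Gamma|\le m$, it follows that $(N-1)r\ge|\Gamma|+cm/2$. So the sum is negligible, which proves the claim.

Thus \eqref{eq:map} is nearly uniform given everything Eve has except the values $\Sb|_\Gamma$. As $\K_0$ is uniform and independent of the rest, the same is true of $(\K,\Sb|_\Gamma)$. Hence $\K$ is nearly uniform given $V_E$.

\subsection{$1$-privacy: Converse}

A $1$-private protocol is $2$-private against an eavesdropper with constant $Z$. So \eqref{eq:main} with $\eps_2=1$ gives $n\ge m/p+(N-1)m/\eps_1-o(n)$.

For the other bound we use the entropy sums $A_u$ of Lemma~\ref{lem:count}. Work under $P_0$, omit the subscript, and put $z=A(B,Z|\K_0)$. Bob decodes $\K_0$, so \eqref{eq:cnt1} gives
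\begin{align}
m-o(n)&\le p\,[A(B)-A(B|\K_0)]\le p\,[n-A(B|\K_0)]\le p\,(n-z),\label{eq:u1}\\
m-o(n)&\le(1-d)[A(B,Z)-z]\le(1-d)[A(Z)-z].\label{eq:u2}
\end{align}
Therefore
\begin{align*}
(1-\eps_2)z+fm-o(n)&\overset{(a)}\le(1-\eps_2)A(Z)\\
&\overset{(b)}\le(1-\eps_2)A(Z|\K)+o(n)\\
&\overset{(c)}\le I(W;\X,\Lam|\K)+o(n)\\
&=I(W;\X,\Lam|\K_0)-I(\K;\X,\Lam|\K_0)+o(n)\\
&\overset{(d)}=A(X|\K_0)-(N-1)m+o(n)\\
&\overset{(e)}\le z-(N-1)m+o(n).
\end{align*}
Here (a) is \eqref{eq:u2}, and (b) follows from \eqref{eq:cnt2} and \eqref{eq:c4}. Step (c) uses \eqref{eq:cnt2} with $G=W$, followed by data processing. Step (d) uses the equality case of \eqref{eq:cnt2} and Lemma~\ref{lem:basic}(c). Step (e) holds because Lemma~\ref{lem:basic}(a) gives
\[ H(X_t|X^{t-1},\Lambda_t,\K_0)=H(X_t|X^{t-1},B_t,Z^{t-1},\K_0). \]
Hence $\eps_2z\ge(N-1+f)m-o(n)$. Together with \eqref{eq:u1}, this gives $n\ge m/p+(N-1+f)m/\eps_2-o(n)$. \qed

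\section{Oblivious delivery: Proof of Theorem~\ref{thm:del}}\label{sec:del}

\subsection{Achievability}

Alice makes up to $k$ attempts to send each bit, and after each attempt Bob says whether to stop. A bit that is never stopped is \emph{pooled}. Bob follows one of two rules.
\begin{itemize}
\item \emph{Wanted string.} At attempt $j<k$, he stops if and only if he received the attempt. At attempt $k$, he stops with probability $(1-kp)/p$ if he received it, and does not stop otherwise.
\item \emph{Unwanted string.} Once he has received an attempt, he never stops. If he has received none, he stops with probability $p/(1-jp)$ at attempt $j<k$, and with probability one at attempt $k$.
\end{itemize}
These are valid probabilities because $kp\le1<(k+1)p$.

\begin{lemma}\label{lem:rule}
Under both rules, a bit is stopped at attempt $j$ with the probability $s_j$ of \eqref{eq:s}, and the mean number of attempts is $(1-\eps_1^k)/p$. A wanted bit is never received with probability $\eps_1^k$, and in that case it is pooled. An unwanted bit is pooled if and only if it is received at least once. Its mean number of receptions beyond the first is $\theta:=1-\eps_1^k-\lambda$, and $\theta\le\eps_1^k$.
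\end{lemma}

\begin{proof}
The claims for the first rule are immediate. Under the second rule, induction on $j$ shows that attempts $1,\dots,j$ are all made and all erased with probability $\eps_1^{j-1}(1-jp)$. Multiplying by the stopping probability gives $s_j$. A bit with no reception is always stopped, and a bit with a reception never is. The mean number of receptions is $p$ times the mean number of attempts, and there is at least one reception with probability $1-\sum_js_j=\lambda$. This gives $\theta$. Finally, for $J\sim\mathrm{Binomial}(k,p)$,
\[ \theta=P[J\ge2]\le E[(J-1)^+]=kp-1+\eps_1^k\le\eps_1^k.\qedhere \]
\end{proof}

The repeated receptions of unwanted bits need not be wasted. We use them to carry wanted bits that were pooled earlier. A \emph{mask} of a string is its inner product with a fresh uniform vector announced by Bob.

\begin{protocol}\label{pr:del}
Cut each string into $\beta$ segments of $\mu$ bits, and append one segment of zeros. The pools $\Pi^0_0$ and $\Pi^0_1$ are empty. In block $b=1,\dots,\beta+1$:
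\begin{enumerate}
\item For $v=0,1$, Alice goes through segment $b$ of $\K_v$, and Bob applies the appropriate rule. Each attempt consists of the current bit plus a fresh mask of $\Pi^{b-1}_{1-v}$. The pooled bits form $\Pi^b_v$. This \emph{run} $v$ is allotted $((1-\eps_1^k)/p+\delta)\mu$ channel uses, and is padded with zeros or cut short to fit.
\item Alice uses the channel $(\eps_1^k-\theta+\delta)\mu/p$ more times. Each time she sends a mask of $\Pi_0^{b-1}$ plus a mask of $\Pi_1^{b-1}$.
\end{enumerate}
\end{protocol}

The protocol is linear. By Lemma~\ref{lem:rule}, the law of the transcript does not depend on $U$, and w.h.p.\ no run is cut short.

Let $U=u$. We show by induction that, w.h.p., after block $b$ Bob knows three things: the pool $\Pi^b_{1-u}$, the bits of segment $b$ of $\K_u$ for which he received an attempt, and all earlier segments of $\K_u$.

In block $b$ he knows $\Pi^{b-1}_{1-u}$, so he can remove its masks. This gives him the received bits of run $u$. About $\eps_1^k\mu$ bits of $\Pi^{b-1}_u$ are unknown to him. Step~2 gives him about $(\eps_1^k-\theta+\delta)\mu$ masks of this pool. In run $1-u$, adding each later reception of a bit to its first reception gives about $\theta\mu$ further equations in the pool. The coefficient vectors of all these equations are independent and uniform. By Hoeffding's inequality, w.h.p.\ they outnumber the unknowns by $\delta\mu/2$, and then they have full column rank w.h.p. So he recovers $\Pi^{b-1}_u$, which completes segment $b-1$. He can now unmask his receptions in run $1-u$. By Lemma~\ref{lem:rule}, these give him all of $\Pi^b_{1-u}$.

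As $\beta\to\infty$ and $\delta\to0$, the number of channel uses per bit tends to
\[ \frac{2(1-\eps_1^k)+\eps_1^k-\theta}{p}=\frac{1+\lambda}{p}. \]

\subsection{Converse for linear protocols}

Let $c_t$ be the coefficient vector of $X_t$, with the coordinates of $\K_0$ deleted. Let $r_u$ be the expected rank, under $P_u$, of the vectors $c_t$ at the times when Bob receives. As a function of $W$, the probability of a given view of Bob is a constant times the indicator that $W$ satisfies the received equations. Given his view, $W$ is therefore uniform on their solution set, and $I_u(W;V_B|\K_0)=r_u$. Fano's inequality gives
\[ r_1\ge m-o(n),\qquad pn\ge I_0(W;V_B)\ge m+r_0-o(n). \]
The converse now follows from the next lemma. It plays the part of the rank-ratio inequality for channels with delayed state information \cite{LAS}. Here the transmitter does not learn the state, and we compare two behaviours of one receiver.

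\begin{lemma}\label{lem:rank}
If the laws of the transcript under $P_0$ and $P_1$ are at total variation distance $o(1)$, then $r_0\ge\lambda r_1-o(n)$.
\end{lemma}

\begin{proof}
Sort the nonzero $c_t$ into layers $1,2,\dots$ as they are sent. Each goes into the lowest layer whose current span does not contain it. Every layer is then linearly independent, and at all times the span $\mathcal D_i$ of layer $i$ contains all higher layers. Let $n_i$ be the expected final size of layer $i$ under $P_0$. The layers are functions of the transcript, so the expectation under $P_1$ is $n_i+o(n)$.

\emph{Under $P_1$.} The layer of $c_t$ is determined before the channel acts on $X_t$. So in expectation Bob receives a fraction $p$ of each layer. All layers from $i$ upwards lie in $\mathcal D_i$. Hence
\begin{equation}\label{eq:r1}
r_1\le n_i+p\sum_{j<i}n_j+o(n),\qquad i=1,\dots,k.
\end{equation}

\emph{Under $P_0$.} Let $\mathcal V$ be the current span of the received vectors. Call $c_t$ \emph{old} if it lies in $\mathcal V$ when it is sent, and \emph{new} otherwise. Let $g_i$ be the expected number of new vectors received from layers $1,\dots,i$, with $g_0=0$.

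Consider $\dim((\mathcal V+\mathcal D_i)/\mathcal D_i)$, which starts at zero and is never negative. Inserting a vector into layer $i$ does not increase it, and inserting an old vector decreases it by one. A reception increases it by at most one, and can do so only if the vector is new and belongs to a layer below $i$. So layer $i$ has at most $g_{i-1}$ old vectors in expectation. Each new vector is received with probability $p$. Therefore $g_i\ge g_{i-1}+p(n_i-g_{i-1})$, and
\begin{equation}\label{eq:r0}
r_0\ge g_k\ge p\sum_{i=1}^k\eps_1^{k-i}n_i .
\end{equation}

\emph{Combining the bounds.} For $1\le s\le k$, put $\omega_s=\eps_1^{s-2}(1-sp)\ge0$. Then
\[ \sum_{s'\le s}\omega_{s'}=s\,\eps_1^{s-1},\qquad \omega_s+p\sum_{s'<s}\omega_{s'}=\eps_1^{s-1}. \]
Multiplying \eqref{eq:r1} by $\omega_{k+1-i}$ and summing over $i$ gives
\[ k\eps_1^{k-1}r_1\le\sum_{i=1}^k\eps_1^{k-i}n_i+o(n). \]
Together with \eqref{eq:r0}, this proves the lemma.
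\end{proof}

\section{Two strings when $\eps_1>1/2$: Proof of Theorem~\ref{thm:high}}\label{sec:high}

\subsection{Achievability}

Suppose Protocol~\ref{pr:del} is run with $U=u$. Let $\Gamma$ be the set of bits of the unwanted string that are pooled or have an attempt received by Eve. By Lemma~\ref{lem:rule}, w.h.p.\ $|\Gamma|\le(1-\sigma+\delta)m$. Masks involve only pooled bits. So, given the erasure patterns and Bob's randomness, w.h.p.\ everything that Bob and Eve receive is a function of the wanted string and the bits in $\Gamma$. As in \cite{Czap}, a key slightly longer than $|\Gamma|$ is enough to protect the whole string.

\begin{protocol}\label{pr:high}
Fix a ratio $\ell/m>(1-\sigma)/(p\eps_2)$, and then a small $\delta>0$.
\begin{enumerate}
\item Alice transmits $\ell$ uniform bits $\X$.
\item Bob lets $L_U$ be the first and $L_{1-U}$ the last $(p-\delta)\ell$ positions in his order. He announces $(L_0,L_1)$ and two uniformly random linear maps $F^0,F^1$ with $m$ output bits.
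\item The users run Protocol~\ref{pr:del} on the strings $\tilde\K_v=\K_v\oplus F^v(\X|_{L_v})$, $v=0,1$.
\end{enumerate}
\end{protocol}

Condition (i) of Lemma~\ref{lem:suff} holds as before. Let $U=u$. Since $p<\eps_1$, w.h.p.\ Bob receives all of $L_u$ and none of $L_{1-u}$. In particular he recovers $\K_u$.

W.h.p.\ at least $(p\eps_2-2\delta)\ell$ positions of $L_{1-u}$ are also erased for Eve. This exceeds $|\Gamma|$ by a constant fraction of $m$. These positions and $\Gamma$ are independent of $F^{1-u}$. So w.h.p.\ the submatrix of $F^{1-u}$ with rows $\Gamma$ and these columns has full row rank. Then $\tilde\K_{1-u}|_\Gamma$ is uniform given $\K$ and all other bits of $\X$. This proves condition (ii). Finally, $n/m$ can be made arbitrarily close to $(1+\lambda)/p+(1-\sigma)/(p\eps_2)$.

\subsection{Converse}

This bound holds for all protocols, linear or not. We compare each of Bob's two behaviours with a passive observer, whose statistics cannot depend on the choice. A similar comparison with an independent sample is used to bound adaptivity gaps in \cite{BSZ}.

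Fix $x\in[0,\eps_2]$ with $x<1$. Realize Eve's channel as a BEC($x$) with output $\Ob$, followed by further independent erasures. Put $a=A_0(B|\K_0)$. As in \eqref{eq:u1},
\begin{equation}\label{eq:a}
n\ge m/p+a-o(n).
\end{equation}
By \eqref{eq:c1} and \eqref{eq:c2},
\begin{equation}\label{eq:split}
m-o(n)\le H_0(\K_1|V_B,\Z,\K_0)\le I_0(W;\Ob|V_B,\Z,\K_0)+H_0(\K_1|\Ob,\Lam,\K_0).
\end{equation}
Since $\Z$ is a degraded version of $\Ob$, \eqref{eq:cnt1} shows that the first term equals
\[ (1-\eps_1x)A_0(B,O|\K_0)-(1-d)A_0(B,Z|\K_0)\le\eps_1(\eps_2-x)\,a . \]

By Lemma~\ref{lem:basic}(b) and \eqref{eq:cont}, both $H_u(\K_1|\Ob,\Lam,\K_0)$ and $A_u(O|\K_0)$ change by $o(n)$ when $u$ changes. Under $P_1$ Bob decodes $\K_1$, so Lemma~\ref{lem:count} gives
\begin{align*}
H_1(\K_1|\Ob,\Lam,\K_0)-o(n)&\le I_1(W;V_B,\Ob|\K_0)-I_1(W;\Ob,\Lam|\K_0)\\
&\le(1-\eps_1x)A_1(B,O|\K_0)-(1-x)A_1(O|\K_0)\\
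&\le px\,A_1(O|\K_0).
\end{align*}
Under $P_0$, the same lemma gives
\[ (1-x)A_0(O|\K_0)\le I_0(W;\Ob,\Lam|\K_0)\le I_0(W;V_B,\Ob|\K_0)\le(1-\eps_1x)\,a. \]
Substituting these bounds in \eqref{eq:split},
\[ m\le\Big[\eps_1(\eps_2-x)+\frac{px(1-\eps_1x)}{1-x}\Big]a+o(n). \]
The bracket equals $d$ at $x=0$. Its derivative is $p^2/(1-x)^2-\eps_1^2$, which is negative for $0\le x<2-1/\eps_1$. So at the $x$ in the theorem the bracket is $\gamma<d$, and \eqref{eq:a} completes the proof. \qed

\section{Many strings: Proof of Theorem~\ref{thm:large}}\label{sec:large}

The left inequality is \eqref{eq:main} with $\rho=0$. For the right inequality, we treat Bob's received bits as a cache and use the delivery pattern of coded caching \cite{MAN}.

Let $w=\lfloor pN\rfloor\ge1$, and let $\tau$ range over the $w$-element subsets of $\{0,\dots,N-1\}$. Fix $\ell/m>1/d$ and put $\ell'=\ell/\binom{N-1}{w-1}$. With $p_*=\min\{p,\eps_1\}$, fix $\ell''/\ell'>1/(p_*\eps_2)$, and then a small $\delta>0$.

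\begin{protocol}\label{pr:large}\leavevmode
\begin{enumerate}
\item For $j=0,\dots,N-1$, Bob announces an additive hash $F^j$ with $m$ output bits. Alice transmits $\X^j\in\{0,1\}^\ell$, drawn uniformly subject to $F^j(\X^j)=\K_j$ when this is possible.
\item For each $j$, Bob cuts his order on this block into consecutive tuples of length $\ell'$. He labels them $L^j_\tau$, one for each $\tau\ni j$, giving the earliest tuples to the sets $\tau$ that contain $U$. He announces the labelled tuples.
\item For each $\tau$, Alice transmits $\ell''$ uniform bits. Bob announces $(p_*-\delta)\ell''$ of their positions. These are the first in his order if $U\in\tau$, and the last otherwise. He also announces an additive hash, which maps the bits at these positions to a pad $\boldsymbol R_\tau$ of $\ell'$ bits.
\item For each $\tau$, Alice sends $\boldsymbol R_\tau\oplus\bigoplus_{j\in\tau}\X^j|_{L^j_\tau}$ by repetition, as in Protocol~\ref{pr:1p}.
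\end{enumerate}
\end{protocol}

Bob's orders are uniform permutations, so the law of his messages does not depend on $U$. Let $U=u$. As in Lemma~\ref{lem:2p}, we may assume that the $\X^j$ are uniform and that $\K_j=F^j(\X^j)$.

For $j\ne u$, the tuples $L^j_\tau$ with $u\in\tau$ cover a fraction $(w-1)/(N-1)<p$ of block $j$. So w.h.p.\ Bob has received all of them. W.h.p.\ he also knows $\boldsymbol R_\tau$ for every $\tau\ni u$. From Step~4 he then recovers all of $\X^u$, and hence $\K_u$.

By Lemma~\ref{lem:hash}, the pads with $u\notin\tau$ are nearly uniform given what Bob and Eve see in Step~3. The corresponding strings in Step~4 may therefore be replaced by independent uniform strings. The other strings in Step~4 are w.h.p.\ functions of $\X^u$ and of what Bob already has. So once $\X^u$ is revealed, the only information that Bob and Eve hold about each other $\X^j$ is its channel outputs. Since $m<d\ell$, Lemma~\ref{lem:hash} gives condition (ii) of Lemma~\ref{lem:suff}.

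The strings in Step~4 have total length $\binom Nw\ell'=N\ell/w\le2\ell/p$. Letting all margins tend to zero,
\[ \frac1{C^N_{2P}(0)}\le\frac Nd+\frac{2}{pd}\Big(\frac1p+\frac1{p_*\eps_2}\Big). \]
This gives $\kappa$. For $N\ge1/p$, \eqref{eq:old} says that $C^N_{2P}(\infty)=d/(N-1)$, which proves the last claim. \qed

\section{Summary}\label{sec:summary}

We studied wiretapped OT between honest-but-curious users when Alice's public communication is limited. For $\eps_1\le1/2$, we found the $2$-private capacity at every public rate and for every independent channel to Eve. In the erasure model we also found the $1$-private capacity at public rate zero. In both cases one ciphertext takes the place of $N$. For $\eps_1>1/2$ and public rate zero, we gave bounds in the erasure model. They show that the threshold $1/2$ is sharp for two strings, and that the relative loss from removing Alice's public channel vanishes for many strings. We also found the linear capacity of oblivious delivery at every erasure probability.

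\section{Discussion and open problems}\label{sec:open}

\begin{itemize}
\item For fixed $N$ and $\eps_1>1/2$, the value of $C^N_{2P}(0)$ remains open. For $N\ge3$, we do not know whether \eqref{eq:main} is tight at $\rho=0$ for some $\eps_1>1/2$.
\item Lemma~\ref{lem:rank} uses the fact that a vector either lies in a subspace or is independent of it. We do not know whether a nonlinear protocol can beat $p/(1+\lambda)$ when $\eps_1>1/2$.
\item Under $1$-privacy with $\rho>0$, Alice can repeat a bit a limited number of times and publish it only if all attempts fail. Whether this gives the optimal trade-off is open.
\item We did not limit Bob's communication, and we did not consider malicious users. A Bob who deviates in Step~3 of Protocol~\ref{pr:2p} can learn sums of several strings, so further checks would be needed.
\end{itemize}

\appendices

\section{Privacy amplification}

We use the leftover hash lemma in the following form \cite{BBCM,RW}. Let $F$ be drawn from a universal$_2$ class with $\mu$ output bits, independently of $(G,G')$. If $p_{G|G'}(G|G')\le2^{-\mu-g}$ except with probability $\xi$, then replacing $F(G)$ by an independent uniform string changes the law of $(F(G),F,G')$ by at most $2\xi+2^{-g/2}$ in total variation.

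\begin{lemma}\label{lem:hash}
Let $(X_i,D_i)$, $i=1,\dots,\ell$, be independent pairs whose laws come from a fixed finite list of laws on finite alphabets, with $\sum_iH(X_i|D_i)\ge\ell\eta$. Let $\Theta$ be generated from $\boldsymbol D$ and independent randomness, and let it determine a set $T$ of at most $2\delta\ell$ positions. Let $F$ be an independent universal$_2$ hash with
\[ \mu\le\ell\,(\eta-\delta-2\delta\log|\mathcal X|) \]
output bits. Then $F(\X)$ is nearly uniform given $(F,\boldsymbol D,\Theta,\X|_T)$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, w.h.p.\ the probability of the realized $\X$ given $(\boldsymbol D,\Theta)$ is at most $2^{-\ell(\eta-\delta/2)}$. The tuple $\X|_T$ takes at most $|\mathcal X|^{2\delta\ell}$ values. So w.h.p.\ its realized value has conditional probability at least $|\mathcal X|^{-2\delta\ell}2^{-\delta\ell/4}$. The ratio of these two bounds is at most $2^{-\mu-\delta\ell/4}$, and the leftover hash lemma applies.
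\end{proof}

\section{Supporting lemmas for the converses}\label{app:conv}

If two laws of $(G,G')$ are at total variation distance at most $\xi$, and $G$ takes values in $\mathcal G$, then the two values of $H(G|G')$ differ by at most
\begin{equation}\label{eq:cont}
2\xi\log|\mathcal G|+(1+\xi)\,h_2\Big(\frac{\xi}{1+\xi}\Big),
\end{equation}
where $h_2$ is the binary entropy function \cite[Lemma~2]{Winter}. The next lemma is the $N$-string form of facts used in \cite{AC,MDPD}.

\begin{lemma}\label{lem:basic}
Consider a sequence of protocols that achieves a rate with $1$-privacy or with $2$-privacy.
\begin{enumerate}
\item[(a)] At every step and under every $P_u$, $W$ is independent of the current views of Bob and Eve, given the past channel inputs and the current transcript.
\item[(b)] The laws of $(\K,\X,\Lam)$ under the different $P_u$ are at total variation distance $o(1)$.
\item[(c)] $H_0(\K|\X,\Lam)=o(n)$.
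\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the channel inputs and the transcript. The joint probability is then a product of a factor that involves only $W$ and a factor that involves only Bob's randomness and the channel outputs.

(b) This follows from $I(U;V_A)\to0$ and Pinsker's inequality.

(c) From $(\X,\Lam)$, sample a view of Bob according to its conditional law under $P_j$, and apply his decoder. By (a), under $P_j$ this estimates $\K_j$ with vanishing error probability. By (b), the same estimator works under $P_0$. Fano's inequality for each $j$ completes the proof.
\end{proof}

Now consider the erasure model with $\rho=0$. Let $\Ob$ be the output of a BEC($x$) with input $\X$, whose erasures are independent of Bob's erasures and of the users' inputs and randomness. For a function $G$ of $W$, define
\[ A_u(O|G)=\sum_{t=1}^nH_u(X_t|O^{t-1},\Lambda_t,G),\qquad A_u(B,O|G)=\sum_{t=1}^nH_u(X_t|B_t,O^{t-1},G). \]
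This includes $\Ob=\Z$ (with $x=\eps_2$) and $\Ob=\X$ (with $x=0$). We omit $O$ when $x=1$, and omit $G$ when it is constant. Both sums vanish for $G=W$.

\begin{lemma}\label{lem:count}
Let $G$ be a function of $W$, and let $G'$ be a function of $G$. Then
\begin{align}
I_u(G;V_B,\Ob|G')&=(1-\eps_1x)\,[A_u(B,O|G')-A_u(B,O|G)],\label{eq:cnt1}\\
I_u(G;\Ob,\Lam|G')&\ge(1-x)\,[A_u(O|G')-A_u(O|G)].\label{eq:cnt2}
\end{align}
Equality holds in \eqref{eq:cnt2} when $\Ob=\X$.
\end{lemma}

\begin{proof}
Apply the chain rule in the order of the steps. In \eqref{eq:cnt1}, Bob's randomness and messages contribute nothing. Channel use $t$ reveals $X_t$ with probability $1-\eps_1x$, independently of the past and of $W$. So it contributes $(1-\eps_1x)\,I_u(G;X_t|B_t,O^{t-1},G')$.

In \eqref{eq:cnt2}, channel use $t$ contributes $(1-x)\,I_u(G;X_t|O^{t-1},\Lambda_t,G')$, and Bob's messages contribute nonnegative terms. When $\Ob=\X$, those terms vanish by Lemma~\ref{lem:basic}(a).
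\end{proof}

\end{document}
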